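# Ranking by Beam Search: Every DocID Token Costs a Factor of √N

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive ranker of constant hidden dimension can express every ordering of $N$ documents. It is deployed through beam search, however, and beam search compares prefixes of document identifiers (docIDs) by their total mass. We ask which training target makes a beam of width $k$ return the true top $k$ for every $k$, and how closely that target must be fitted. We call the largest excess cross-entropy that guarantees correct lists the *tolerance*.

When every document is scored, the best tolerance is $\Theta(N^{-3})$. When the docIDs are all the strings of length $L$, we prove that the best tolerance under beam search is $N^{-3-(L-1)/2}$, up to a factor $L^{O(L)}$. An explicit target attains this rate, and no redesign of the docIDs over the same vocabulary improves the leading exponent. For hidden dimension $n=N^{o(1)}$ the optimum is $\exp(-(\frac12+o(1))\ln^2N/\ln(n+1))$, so polynomial tolerance requires polynomial dimension. Two changes restore polynomial tolerance: widening the beam by a constant factor, or placing a little probability on invalid docIDs.

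## 1 Introduction

In **Autoregressive Ranking (ARR)**, a language model generates docIDs one token at a time, and documents are ordered by their probabilities. Rozonoyer et al. (2026) show that a constant hidden dimension lets such a model express every ordering of a corpus, whereas a dual encoder needs a dimension linear in the corpus size. Their loss, SToICaL, gives the document of rank $r$ a weight such as $r^{-\beta}$ and marginalizes these weights over the prefix tree of the docIDs. A top-$k$ list is then to be read off with a beam of width $k$.

This last step asks more of a model than ordering the documents correctly. Suppose that documents 2, 3 and 4 share a first token and document 1 does not. With weights $1/r$, their common prefix has weight $13/12$, so a beam of width one discards the best document. Geometric weights such as $3^{-r}$ avoid every such failure, but they make most of the ranking almost invisible to the loss. We determine how much of this deterioration is unavoidable.

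- **We prove that beam search forces a small tolerance for every docID design.** Each level of the tree amplifies the probability gaps needed at the level below it. At constant hidden dimension, the tolerance is therefore at most $N^{-\Omega(\log N)}$.
- **We construct a matching target.** It takes one backward pass over the ranking per token position. Its smallest document probability approaches the exact worst-case optimum.
- **We identify two remedies.** With beam width $(1+\varepsilon)k$, the SToICaL power law achieves the optimal order of exponent on deep trees. Alternatively, a small amount of invalid mass recovers the rate of exhaustive scoring.

Table 1 summarizes the results when the docIDs are all $N=V^L$ strings of length $L$ over $V$ tokens.

| Beam width for the top $k$ | Target | Worst-case tolerance |
|---|---|---|
| $N$ (exhaustive) | best possible | $\Theta(N^{-3})$ |
| $k$ | depends on the rank alone | at most $2^{-\Omega(N/V)}$ |
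| $k$ | best possible on valid docIDs | $N^{-3-(L-1)/2}$, up to $L^{O(L)}$ |
| $\lfloor(1+\varepsilon)k\rfloor$ | best possible on valid docIDs | $N^{-\Theta(1/\varepsilon)}$, for large $L$ |
| $k$ | invalid mass at most $\delta$ | at least $\delta^2N^{-3}/16$ |

*Table 1: The excess loss that guarantees correct top-$k$ lists for all $k$.*

## 2 Related Work

**Capacity of Rankers.** Zhang et al. (2025) and Rozonoyer et al. (2026) use the chain rule to show that generative retrievers can represent arbitrary positive distributions over documents. For dual encoders, Weller et al. (2025) and Wang et al. (2026) show that requiring a score margin changes the dimension needed for top-$k$ retrieval. *The obstruction we find has a different origin. It is caused by the decoder, and it persists when every distribution on the documents is representable.*

**Beam Search on Trees.** Zhuo et al. (2020) call a tree model Bayes optimal under beam search if width $k$ returns the top $k$ for every $k$. We adopt this requirement. They prove that it is met by the max-heap scores of Zhu et al. (2018), in which a node is scored by its best leaf. Their node scores need not be marginals of a distribution. Wu et al. (2025) give relevance distributions whose marginals have poor recall under beam search, and discuss amplifying the relevant documents as a remedy. That locally normalized models must conserve mass is also the root of label bias (Lafferty et al., 2001). *We determine how much amplification this conservation requires. We know of no earlier lower bound over all targets, and of no general construction better than geometric weights.*

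**Beam-Aware Training and DocID Design.** Chen et al. (2027) train a target path to stay above the pruning boundary of a beam of fixed width. Liu et al. (2026) redesign the prefix tree to improve the survival of a target item. *We study the recovery of a whole ranking, and our lower bound covers all prefix trees.* Tolerance is an instance of the calibration functions used to compare surrogate losses (Steinwart, 2007).

## 3 The Tolerance for Ranking

Let $T$ be the prefix tree of $N\ge2$ docIDs, padded with end tokens to a common length $L$. Write $|v|$ for the depth of a node $v$, and $N_t$ for the number of nodes at depth $t$. The **complete tree** consists of all $V^L$ strings over $V\ge2$ tokens.

Fix a query with ranking $d_1\succ\dots\succ d_N$. Let $r(v)$ be the best rank under $v$, and let $N_t(k)$ count the depth-$t$ nodes with $r(v)\le k$. For a distribution $p$ on the documents, $p(v)$ denotes the mass under $v$.

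Beam search of width $B$ starts at the root. At each depth it keeps the $B$ heaviest children of the current beam, or all of them if there are fewer. It outputs the final beam sorted by mass.

**Definition 3.1 (Decoding).** Given widths $B(k)\ge k$, a distribution **decodes** the ranking if, for every $k\le N$ and however ties are broken, the output at width $B(k)$ begins with $d_1,\dots,d_k$. Unless stated otherwise, $B(k)=k$.

**Definition 3.2 (Tolerance).** The **tolerance** of a target $p$, and that of the tree $T$, are
$$\kappa(p)=\inf\{\mathrm{KL}(p\,\|\,\hat p):\hat p\text{ does not decode the ranking}\},\qquad \kappa(T)=\min_{\text{rankings}}\ \sup_p\ \kappa(p).$$

The minimum over rankings corresponds to the complete ranking task of Rozonoyer et al. (2026). With item weights $\lambda(r)=p(d_r)$ and one-hot token targets, the SToICaL loss of a model $\hat p$ exceeds its minimum by exactly $\mathrm{KL}(p\|\hat p)$. An excess loss below $\kappa(p)$ therefore certifies all of the model's lists. If $p$ itself does not decode the ranking, then $\kappa(p)=0$.

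All proofs are in Appendix A.

### 3.1 Ranking via Exhaustive Scoring

When nothing is pruned, the docIDs play no role.

**Proposition 3.1 (Exhaustive Tolerance).** *If $B(k)=N$ for all $k$, then every tree has $\kappa(T)=\Theta(N^{-3})$.*

### 3.2 Ranking via Beam Search

Our main result allows the tree to be unbalanced and arbitrarily deep.

**Proposition 3.2 (Small Tolerance for Every DocID Design).** *There is an absolute constant $C$ with the following property. Suppose every node of $T$ has at most $V$ children, and $h=\lfloor\log_VN\rfloor\ge2$. Then*
$$\kappa(T)\le \min\{L,\log_2N\}^{Ch}\cdot N^{-(h+5)/2}.$$

The proof rests on a simple mechanism. Take two sibling prefixes. Give the first a slightly better top document, and give the second better documents further down. The beam must prefer the first sibling, so the gap between the two top documents must pay for the difference further down. Placing many such pairs in a row adds these gaps together. The sum then becomes the difference that must be paid for one level higher.

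The target constructed in Section 4.2 matches this bound.

**Corollary 3.1 (The Cost of a Token).** *For the complete tree with $L\ge2$,*
$$\tfrac1{32}\,N^{-(L+5)/2}\le\kappa(T)\le L^{CL}\,N^{-(L+5)/2}.$$

Now consider the infinite-capacity ARR of Rozonoyer et al. (2026). Its logits are $E\varphi$, where the embedding matrix $E$ is fixed and $\varphi\in\mathbb R^n$ is an arbitrary function of the query and the prefix. We take the softmax over the valid continuations. Let $\kappa_n(N)$ be the supremum of $\kappa(T)$ over the $N$-leaf trees on which such a model can decode every ranking. The vocabulary and the docID length are unrestricted.

**Corollary 3.2 (Dimension versus Tolerance).** *If $n\ge1$ and $\ln(n+1)=o(\ln N)$, then*
$$\kappa_n(N)=\exp\Big(-\big(\tfrac12+o(1)\big)\frac{\ln^2N}{\ln(n+1)}\Big).$$
*Moreover, $\kappa_n(N)\ge N^{-O(1)}$ if and only if $n\ge N^{\Omega(1)}$.*

**Constant dimension suffices to express every ranking, but decoding every ranking with polynomial tolerance takes polynomial dimension.**

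***Remark:*** *Tolerance is a worst-case guarantee for exact recovery at all cutoffs, and a model with a larger loss may still rank well. The bound does apply to trained models as well as to targets. On the hard ranking, every correct model is within the stated divergence of an incorrect one.*

## 4 Rank-Aware Targets for Beam Search

### 4.1 Weights That Depend on the Rank Alone

The token targets of SToICaL are next-token conditionals of $p(d_r)\propto r^{-\beta}$. These weights ignore where the documents sit in the tree. Any such rule is exponentially fragile.

**Proposition 4.1 (Insufficiency of Rank-Only Weights).** *Let $T$ be complete with $L\ge2$. Suppose that one sequence $\mu_1,\dots,\mu_N$ gives a target $p(d_r)=\mu_r$ that decodes every ranking. Then $\kappa(p)\le2/F_{N/V}$, where $F_j$ is the $j$th Fibonacci number. If $\mu_r\propto r^{-\beta}$, then $\beta=\Omega(N/(V\log N))$ as $N\to\infty$.*

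### 4.2 Weights That Depend on the Prefix Tree

When several of the top $k$ documents share a prefix, the beam has spare slots and can afford to keep some wrong prefixes. Our target raises a weight only when these slots run out.

Put $m_t(k)=N_t(k)-N_{t-1}(k)$. For each $t=1,\dots,L$, set $f_t(N)=1$. Then, for $k=N-1,\dots,0$, set
$$f_t(k)=\max\Big\{f_t(k+1),\ \text{the }(m_t(k)+1)\text{th largest }S_t(v)\text{ with }|v|=t-1,\ r(v)>k\Big\},\tag{1}$$
where
$$S_t(v)=\sum_{u\text{ child of }v}f_t(r(u)).$$
The second term of (1) is omitted if there are too few such nodes. It involves only values of $f_t$ that have already been computed. For $0<\rho<1$, the target is
$$p(d_r)\propto\rho^r\,w(d_r),\qquad w(d_r)=\prod_{t=1}^Lf_t(r).\tag{2}$$
With an order-statistics tree, this takes $O(LN\log N)$ arithmetic operations. In the four-document example of Section 1, it gives $w=(3,1,1,1)$.

The quality of the target is governed by
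$$\Phi(T)=\prod_{t=1}^L(1+N_t-N_{t-1}).$$

**Proposition 4.2 (An Optimal Target).**

*(i) For every tree and ranking, the target (2) decodes the ranking and has $p(d_N)\ge\rho^N/\Phi(T)$. For $\rho=(1-\frac1{2N})^2$, it has $\kappa(p)\ge1/(32N^2\Phi(T))$.*

*(ii) For every sequence $1=N_0\le\dots\le N_L=N$, there are a tree with these level sizes and a ranking such that every decoding distribution has $p(d_N)\le1/\Phi(T)$.*

By the AM–GM inequality, $\Phi(T)\le(1+\frac{N-1}L)^L$, and equality is possible when $L$ divides $N-1$. **In that case, the supremum of the probabilities that can be guaranteed to the last document is exactly $(1+\frac{N-1}L)^{-L}$.** This runs from $1/N$ for one-token docIDs to $2^{-(N-1)}$ at $L=N-1$.

### 4.3 Wider Beams

A wider beam makes the power law effective and prescribes its temperature.

**Proposition 4.3 (Width versus Tolerance).** *Let $0<\varepsilon\le\frac12$ and $B(k)=\lfloor(1+\varepsilon)k\rfloor$.*

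*(i) For every tree and ranking, the target $p(d_r)\propto r^{-1-2/\varepsilon}$ has $\kappa(p)\ge N^{-3-2/\varepsilon}/16$.*

*(ii) The complete tree with $L\ge100\lceil\varepsilon^{-1}\ln(1/\varepsilon)\rceil$ has $\kappa(T)\le2N^{-1/(120\varepsilon)}$.*

### 4.4 Mass on Invalid DocIDs

Finally, give each internal node one extra, invalid continuation, which we call a *sink*. Distributions and divergences now range over documents and sinks. Beam search skips the sinks and does not renormalize.

**Proposition 4.4 (Sinks Remove the Cost).** *Let $T$ be complete and $0<\delta\le\frac12$. Every ranking has a target with total sink mass at most $\delta$ and tolerance at least $\delta^2/(16N^3)$ at width $B(k)=k$.*

**On complete trees, the extra cost of beam search comes from requiring all of the mass to lie on valid docIDs.**

## 5 Conclusion

For an autoregressive ranker, expressing a ranking is much cheaper than decoding it reliably with a beam of width $k$. Each additional docID token divides the best tolerance by about $\sqrt N$. A tree-aware target attains this rate, and a wider beam or a sink token avoids it. These results concern worst-case rankings. The tolerance of typical rankings, and the empirical value of the new targets, remain open.

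## Appendix A: Proofs

### A.1 Four Lemmas

Taking $k=N$ in Definition 3.1 shows that a decoding distribution is strictly decreasing along the ranking. The first two lemmas hold for all widths $B(k)\ge k$.

**Lemma A.1 (Gaps).**

*(a) If $U,U'$ are disjoint events with $p(U)\ge p(U')$ and $\hat p(U)\le\hat p(U')$, then $\mathrm{KL}(p\|\hat p)\ge\frac12\big(\sqrt{p(U)}-\sqrt{p(U')}\big)^2$.*

*(b) If $p$ decodes the ranking, then $p(d_r)-p(d_{r+j})\ge j^2\kappa(p)/2$.*

*Proof.* (a) By data processing and the Hellinger bound $\mathrm{KL}(p\|\hat p)\ge\sum(\sqrt p-\sqrt{\hat p})^2$,
$$\mathrm{KL}(p\|\hat p)\ge\big(\sqrt{p(U)}-\sqrt{\hat p(U)}\big)^2+\big(\sqrt{\hat p(U')}-\sqrt{p(U')}\big)^2.$$
Now apply $a^2+b^2\ge(a+b)^2/2$.

(b) Replace $x=p(d_r)$ and $y=p(d_{r+1})$ by their average. The resulting $\hat p$ has a tie, so it does not decode the ranking. Hence
$$\kappa(p)\le\chi^2(p\|\hat p)=\frac{(x-y)^2}{x+y}\le2(\sqrt x-\sqrt y)^2.$$
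Summing over $j$ consecutive gaps gives $\sqrt{p(d_r)}-\sqrt{p(d_{r+j})}\ge j\sqrt{\kappa(p)/2}$. Finally, $a-b\ge(\sqrt a-\sqrt b)^2$ for $a\ge b\ge0$. ∎

**Lemma A.2 (Spare Slots).** *Let $0<\rho<1$, and suppose $p(d_{k+1})\le\rho\,p(d_k)$ for all $k<N$. Suppose also that, for all $k$ and $t$, at most $B(k)-N_t(k)$ depth-$t$ nodes have both $r(v)>k$ and $p(v)>\rho\,p(d_k)$. Then $\kappa(p)\ge\frac12(1-\sqrt\rho)^2p(d_N)$.*

*Proof.* Let $\mathrm{KL}(p\|\hat p)$ be below this bound. By Lemma A.1(a), whenever $r(v)>k$ and $p(v)\le\rho\,p(d_k)$, we have $\hat p(v)<\hat p(d_k)$. Thus $\hat p$ is strictly decreasing along the ranking, and at each depth at most $B(k)$ nodes have $\hat p$-mass at least $\hat p(d_k)$. These nodes include all ancestors of $d_1,\dots,d_k$. By induction on the depth, the beam keeps those ancestors. ∎

The next two lemmas concern $B(k)=k$ and need some terminology. A **fork** is a node with at least two children, and a **branch** is a child of a fork. Write $\operatorname{size}(u)$ for the number of leaves under $u$.

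A branch $u$ is **splitting** if $\operatorname{size}(u)\ge2$. In that case $u^*$ denotes the shallowest fork in its subtree, possibly $u$ itself, and the **lifetime** of $u$ is the interval of depths $I(u)=[\,|u|,|u^*|\,]$. Any other branch has lifetime $[\,|u|,L]$. At each depth in its lifetime, $u$ has a single descendant, and that descendant has mass $p(u)$.

**Lemma A.3 (Forced Comparison).** *Let $p$ decode the ranking, let $u,u'$ be siblings, and let $t\in I(u')$. Suppose that $d_1,\dots,d_k$ have distinct ancestors at depth $t$, that $d_k$ lies under $u$, and that none of them lies under $u'$. Then $p(u)\ge p(u')$.*

*Proof.* At width $k$, the beam at depth $t$ consists of exactly these $k$ ancestors. The node $u'$ is a candidate at depth $|u'|$, because its parent is an ancestor of $d_k$. So at some depth in $[\,|u'|,t]$ a candidate of mass $p(u')$ is discarded. At that depth the ancestor of $d_k$ is kept, and its mass is at most $p(u)$. ∎

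**Lemma A.4 (Amplification).** *Suppose we are given depths $t_1<\dots<t_m$ and the following data.*

- *For each $i$, a nonempty family $P_i$ of ordered sibling pairs $(u,u')$ with $t_i\in I(u')$. All the nodes in all the pairs have pairwise disjoint subtrees.*
- *A representative leaf under each of these nodes, and a set $X_i$ of $e_i$ extra leaves under the second members of $P_i$. For $i<m$, the leaves chosen under any one node of $P_i$ have distinct ancestors at depth $t_{i+1}$.*
- *Disjoint sets $A,Z$ of leaves outside all the pairs, with $|Z|\ge2$. If $m\ge1$, the leaves of $A$ have distinct ancestors at depth $t_1$.*

*Put $\Delta_i=\sum_{(u,u')\in P_i}(\operatorname{size}(u')-\operatorname{size}(u))$. Then there is a ranking such that, for every $p$ decoding it, some $c,a_1,\dots,a_{m+1}\ge0$ satisfy*
$$(1+|A|)\,a_1\le1,\qquad a_i\ge(1+e_i)\,a_{i+1}+c\Delta_i,\qquad a_{m+1}\ge\tfrac12(|Z|-1)^2\kappa(p).$$

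*Proof.* Let $Y_i$ list the representatives of $P_i$ pair by pair, with that of $u$ immediately before that of $u'$. Begin the ranking with
$$A,\ Y_1,\ X_1,\ \dots,\ Y_m,\ X_m,\ Z.$$
The remaining leaves under first members form the *tail* and are ranked last. All other leaves go between $Z$ and the tail.

Let $c$ be the probability of the last document before the tail, and put $y(d)=p(d)-c$. Then $y\le0$ on the tail and $y\ge0$ elsewhere. Let $a_i$ be the value of $y$ at the start of $Y_i$, and $a_{m+1}$ its value at the start of $Z$. The first inequality holds because $p$ sums to one. The third follows from Lemma A.1(b).

The documents up to the end of $Y_i$ have distinct ancestors at depth $t_i$. For two leaves of $A$, or two leaves under the same paired node, this holds by hypothesis. In every other case, some paired node of depth at most $t_i$ contains exactly one of the two.

Lemma A.3 therefore applies to each $(u,u')\in P_i$. If their representatives are $d$ and $d'$, it gives
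$$c\operatorname{size}(u)+y(d)\ \ge\ p(u)\ \ge\ p(u')\ \ge\ c\operatorname{size}(u')+y(d')+a_{i+1}\cdot\#\{\text{extra leaves under }u'\}.$$
Summing over $P_i$ yields $\sum(y(d)-y(d'))\ge c\Delta_i+e_ia_{i+1}$. Since $y$ decreases along the ranking, the left side is at most $a_i-a_{i+1}$. ∎

### A.2 Proof of Proposition 3.1

By Lemma A.1(b), $1\ge\frac12\kappa(p)\sum_{j<N}j^2$, so $\kappa(p)=O(N^{-3})$. Conversely, take $p(d_r)\propto(N+1-r)^2$. Consecutive values of $\sqrt p$ differ by at least $N^{-3/2}$, so Lemma A.1(a) gives $\kappa(p)\ge N^{-3}/2$. ∎

### A.3 Proof of Proposition 3.2

Lemma A.1(b) gives $\kappa(T)\le2$. By enlarging $C$ we may therefore assume $N\ge20$, which implies $N\ge4(h+1)$. We may also assume $\kappa(T)\ge N^{-(h+5)/2}$, so that $\log(1/\kappa(T))=O(\log^2N)$.

Let $\Sigma$ be a smallest set of depths that meets the lifetime of every splitting branch, and let $R=|\Sigma|\le L$. Because lifetimes are intervals, there are $R$ splitting branches with pairwise disjoint lifetimes.

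**Step 1: $R=O(\log^5N)$.** Let $H$ be the largest number of forks on a root-to-leaf path, and call the forks on such a path $z_1,\dots,z_H$, from the top. For each $j<H$, choose a leaf under an off-path child of $z_j$. Rank these leaves first, in order of $j$.

Lemma A.3, applied at depth $|z_j|+1$, gives $p(z_{j+1})\le p(z_j)/2$. Some leaf under $z_H$ is not $d_N$, so $\kappa(p)/2\le p(z_H)\le2^{1-H}$. Hence $H=O(\log^2N)$.

Now take $R$ splitting branches with disjoint lifetimes, and pair each with a sibling. Their parents are distinct. At least $R/H$ of the parents have the same number of fork ancestors, and those parents have disjoint subtrees. Among their pairs, some
$$J\ge\frac{R}{H(2+\log_2N)}$$
have absolute size differences in a common range $[D,2D]$, where $D$ is zero or a power of two.

Suppose $J\ge3$. Use the leaves of one pair as $Z$, and let $A=\emptyset$. Make each of the other $m=J-1$ pairs a family of its own, with $t_i$ equal to its depth.

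- In the two deepest pairs, put the sibling of larger size second and take $e_i=0$.
- In the other pairs, put the chosen splitting branch $u$ second and take $e_i=1$, using leaves under two different children of $u^*$. These leaves are separated at depth $t_{i+1}$, because the lifetimes are disjoint.

Lemma A.4 gives $a_{m-1}-2cD\ge\kappa(p)/2$. For $i\le m-2$ it gives $a_i-2cD\ge2(a_{i+1}-2cD)$. Thus $\kappa(T)\le2^{4-J}$, so $J=O(\log^2N)$, and the claim follows.

Put $M=\max\{R,h\}$. Then $2\le M\le L$ and $M=O(\log^5N)$. It suffices to prove $\kappa(T)\le M^{O(h)}N^{-(h+5)/2}$.

**Step 2: many splitting branches at every scale.** For $1\le i\le h$, define
$$x_i=NV^{i-h}\ge V^i,\qquad\theta_i=\frac{i\,x_i}{h},\qquad s_i=\min\{t:N_t\ge\theta_i\}.$$
Fix $i<h$. Call a splitting branch $u$ *active* if $I(u)\subseteq[s_i,s_{i+1})$. Its *weight* is the number of children of $u^*$ minus one, which is less than $V$. All other nodes have weight zero. Let $W$ be the total weight.

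Put $\sigma=\max\{s_i-1,0\}$, so that $N_\sigma\le\theta_i+1$. Consider a node at depth $\sigma$. Its number of descendants at depth $s_{i+1}$ is
$$1+\sum_z(\#\text{children of }z-1),$$
where $z$ runs over the forks in its subtree of depth less than $s_{i+1}$. Each of these forks except the shallowest equals $u^*$ for an active $u$. Therefore $\theta_{i+1}\le VN_\sigma+W$. Since $\theta_{i+1}-V\theta_i=x_{i+1}/h$, we obtain
$$W\ge x_{i+1}/h-V.$$

*Retain* the index $i$ if $x_{i+1}\ge36M^3V$. For any other index we have $V^2\le x_{i+1}<36M^3V$, and hence
$$x_{i+1}<(36M^3)^2.\tag{3}$$

**Step 3: sibling pairs.** Let $i$ be retained. Assign to each active $u$ the least element of $\Sigma$ that is at least $|u|$. This depth lies in the lifetime of $u$ and in the lifetime of each of its siblings. Some depth $t_i\in[s_i,s_{i+1})$ is assigned total weight at least $W/M$.

Consider the parents of the active branches assigned to $t_i$. They have disjoint subtrees, because each has depth less than $t_i$ and every fork strictly below one of them has depth at least $t_i$.

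Under each of these parents, sort the children by decreasing weight and pair them consecutively, leaving at most one unpaired. Give each pair the weight of its heavier member. The pairs have total weight at least
$$\frac{W}{3M}\ge \frac{x_{i+1}}{3M^2}-V.$$

The depths $t_i$ strictly increase with $i$, so no fork is used as a parent for two indices. We can therefore draw $T$ in the plane with paired siblings adjacent. Each pair then covers an interval in the left-to-right order of the leaves.

**Step 4: making the families disjoint.** We have a list of disjoint intervals for each retained index. Add two lists of single leaves. The first contains one leaf under each node of depth $s_1$, and the second contains all $N$ leaves. There are now at most $h+1$ lists.

Cut each list, from left to right, into $h+1$ consecutive groups. A list of pairs can be cut so that each group has at least a $1/(h+1)$ share of the weight, less $V$. Since $h+1\le3M/2$, each group then weighs at least $2x_{i+1}/(9M^3)-2V>0$. Cut the two lists of leaves as evenly as possible. If the first has fewer than $h+1$ entries, discard it and put $A=\emptyset$.

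We now use the moving-knife argument of Dubins and Spanier (1961). In round $j=1,2,\dots$, take the unserved list whose $j$th group ends furthest to the left, and select that group. The group selected in round $j+1$ starts after the $j$th group of its own list, and hence after the group selected in round $j$. So the selected groups are pairwise disjoint.

Call the selected groups $P_i$, $A$ and $Z$, according to their lists. The leaves of $A$ have distinct ancestors at every depth $t_i$, and
$$1+|A|\ge\frac{x_1}{h(h+1)},\qquad|Z|-1\ge\frac N{2(h+1)}.\tag{4}$$

**Step 5: ordering the pairs.** Sort the pairs of $P_i$ by decreasing absolute size difference. Mark either the pairs in even positions or those in odd positions other than the first, whichever have more weight. In a marked pair, put the member of larger weight second. In an unmarked pair, put the member of larger size second. Each marked pair immediately follows an unmarked pair whose size difference is at least as large, so $\Delta_i\ge0$.

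For each marked pair whose second member $u$ is active, choose one leaf under every child of $u^*$. One of these is the representative, and the rest are extra leaves. They are separated at depth $s_{i+1}$, and hence at the depth of the next family. Choose all other representatives arbitrarily. Then $e_i$ equals the marked weight, so
$$e_i\ge\frac12\Big(\frac{2x_{i+1}}{9M^3}-3V\Big)\ge\frac{x_{i+1}}{18M^3}.$$

Apply Lemma A.4 to the retained families. Together with (3) and (4), it gives
$$\kappa(T)\le\frac2{(|Z|-1)^2\,(1+|A|)\prod_i(1+e_i)}\le\frac{M^{O(h)}}{N^2\prod_{i=1}^hx_i}.$$
Since $V^h\le N$, we have $\prod_{i=1}^hx_i=N^hV^{-h(h-1)/2}\ge N^{(h+1)/2}$. ∎

### A.4 Proof of Corollaries 3.1 and 3.2

Suppose $T$ has at most $V$ children per node. Then $1+N_t-N_{t-1}\le N_t\le V^t$, so $\Phi(T)\le V^{L(L+1)/2}$. For the complete tree this bound equals $N^{(L+1)/2}$, and $h=L$. Corollary 3.1 now follows from Propositions 3.2 and 4.2(i).

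For Corollary 3.2 we use Propositions 3.2 and 3.3 of Rozonoyer et al. (2026). For $b$ tokens with embedding matrix $E\in\mathbb R^{b\times n}$, they state that the following are equivalent:

- the softmax of $E\varphi$ realizes every strictly positive distribution;
- it realizes every ordering of the tokens;
- $\operatorname{rank}[E\ \mathbf 1]=b$.

Suppose a model decodes every ranking. List the children $u_1,\dots,u_b$ of a fork in any order, and rank one leaf from each of them first, in that order. At width $j<b$, the beam must keep exactly $u_1,\dots,u_j$ however ties are broken. So $p(u_j)>p(u_{j+1})$. Every ordering of the $b$ tokens is thus realized, and $b\le n+1$.

Our Proposition 3.2 with $V=n+1$ now gives the upper bound, since $h\to\infty$ and $(\log_2N)^{Ch}=e^{o(h\ln N)}$.

For the lower bound, use $V=n+1$ affinely independent token embeddings and any $N$ strings of length $L=\lceil\log_VN\rceil$. The model realizes the target (2), whose tolerance is at least $V^{-L(L+1)/2}/(32N^2)$. This matches the upper bound.

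If $n\ge N^{\Omega(1)}$, then $L=O(1)$ and $\Phi(T)\le N^L$, so the tolerance is polynomial. Otherwise $\ln(n+1)=o(\ln N)$ along a subsequence, and there the tolerance is smaller than every inverse polynomial. ∎

### A.5 Proof of Proposition 4.1

Put $K=N/V$, $c=\mu_{N-V+1}$ and $y_r=\mu_r-c$. Since $N\ge V^2$, we have $K+1\le N-V+1$.

Fix $k\le K-1$ and siblings $u,u'$ at depth $L-1$. Choose a ranking in which

- $d_1,\dots,d_{k-1}$ lie under $k-1$ distinct other nodes of that depth;
- $d_k$ and the last $V-1$ documents lie under $u$;
- $d_{k+1}$ and $d_{k+2}$ lie under $u'$.

Lemma A.3 gives $Vc+y_k\ge p(u)\ge p(u')\ge Vc+y_{k+1}+y_{k+2}$. The same $\mu$ serves for every $k$, and $y_{K+1}\ge0$, so $y_1\ge F_Ky_K$. Since $y_1\le1$ and $y_K\ge\kappa(p)/2$, the first claim follows.

For the unnormalized power law, $y_1\le1-N^{-\beta}\le\beta\ln N$ and $y_K\ge\beta(K+1)^{-\beta-1}$. Hence $(K+1)^{\beta+1}\ln N\ge F_K$. As $K\ge\sqrt N$, this gives the second claim. ∎

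### A.6 Proof of Proposition 4.2

**One level.** We first show that
$$f_t(0)\le1+N_t-N_{t-1}.\tag{5}$$
Call a depth-$t$ node *junior* if it does not contain the best document under its parent. The number of junior nodes with $r(u)\le k$ is $m_t(k)$. The function $f_t$ is nonincreasing.

For $x\in[1,f_t(0))$, let $k$ be the index with $f_t(k+1)\le x<f_t(k)$. Then $x$ lies in exactly $m_t(k)$ of the intervals $[1,f_t(r(u)))$ with $u$ junior.

Also $f_t(k)>f_t(k+1)$. By (1), at least $m_t(k)+1$ nodes $v$ of depth $t-1$ have $r(v)>k$ and $S_t(v)\ge f_t(k)$. For each of them, $x$ lies in $[f_t(r(v)),S_t(v))$. Integrating these two counts over $x$ gives
$$f_t(0)-1+\sum_{u\text{ junior}}\big(f_t(r(u))-1\big)\le\sum_{|v|=t-1}\big(S_t(v)-f_t(r(v))\big)=\sum_{u\text{ junior}}f_t(r(u)).$$
There are $N_t-N_{t-1}$ junior nodes, so this is (5).

**All levels.** Put $G_t(k)=\prod_{s>t}f_s(k)$. For a node $v$ of depth $t$, put $w_t(v)=\sum_{d_r\text{ under }v}G_t(r)$. Fix $k\in\{0,\dots,N\}$, and call $v$ *exceptional* if $r(v)>k$ and $w_t(v)>G_t(k)$. We claim that at most $k-N_t(k)$ nodes of depth $t$ are exceptional.

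At depth $L$ there are none. Assume the claim at depth $t$, and let $v$ have depth $t-1$ and $r(v)>k$. If $v$ has no exceptional child and $S_t(v)\le f_t(k)$, then
$$w_{t-1}(v)\le\sum_{u\text{ child of }v}f_t(r(u))\,w_t(u)\le S_t(v)\,G_t(k)\le G_{t-1}(k).$$
By (1), at most $m_t(k)$ of the nodes $v$ have $S_t(v)>f_t(k)$. So at most $k-N_t(k)+m_t(k)=k-N_{t-1}(k)$ nodes of depth $t-1$ are exceptional. This proves the claim.

**Part (i).** With $k=t=0$, the claim says that the root is not exceptional. By (5),
$$\sum_rw(d_r)\le\prod_tf_t(0)\le\Phi(T).$$
Since $w(d_N)=1$, it follows that $p(d_N)\ge\rho^N/\Phi(T)$.

Now let $k\ge1$, and let $v$ be a nonexceptional node of depth $t$ with $r(v)>k$. The total $w$-weight under $v$ is at most $w_t(v)\prod_{s\le t}f_s(k)\le w(d_k)$. Hence $p(v)\le\rho\,p(d_k)$.

Lemma A.2 therefore applies, and in particular $p$ decodes the ranking. For $\rho=(1-\frac1{2N})^2$ we have $\rho^N\ge\frac14$, so $\kappa(p)\ge1/(32N^2\Phi(T))$.

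**Part (ii).** Take a path $v_0,\dots,v_L$. Give $v_{t-1}$ another $N_t-N_{t-1}$ children, each leading to a single leaf at depth $L$. Rank these side leaves by increasing depth of departure from the path, and rank $v_L$ last.

By Lemma A.3 at depth $t$, each side child of $v_{t-1}$ has mass at least $p(v_t)$. Thus $p(v_{t-1})\ge(1+N_t-N_{t-1})\,p(v_t)$. Multiplying over $t$ gives $p(d_N)\le1/\Phi(T)$. ∎

### A.7 Proof of Proposition 4.3

**Part (i).** Put $\beta=1+2/\varepsilon$ and $\rho=(1-\frac1{2N})^2\ge\frac12$. Then $p(d_{k+1})\le\rho\,p(d_k)$, and
$$\sum_{r>k}r^{-\beta}<\frac{k^{1-\beta}}{\beta-1}=\frac{\varepsilon k}2\,k^{-\beta}.$$
So at any depth, fewer than $\varepsilon k$ nodes have both $r(v)>k$ and $p(v)>\rho\,p(d_k)$. Apply Lemma A.2, using $p(d_N)\ge N^{-\beta}/2$.

**Part (ii).** Put
$$\ell=\Big\lceil\frac{\ln(1/\varepsilon)}\varepsilon\Big\rceil,\qquad b=\lfloor L/2\rfloor,\qquad J=\Big\lfloor\frac{b\ln V}{13\ln(1/\varepsilon)}\Big\rfloor.$$
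The hypothesis on $L$ gives $J\ge1$. Since $b\ge L/3$, it follows that $\ell J\ge\ln N/(78\varepsilon)$.

The ranking begins with blocks $j=0,\dots,\ell J-1$, grouped into $J$ *sweeps* of $\ell$ blocks each. Let $K_j$ count the documents before block $j$, and let $K_j^*$ count those before its sweep. Block $j$ uses
$$g_j=\lfloor2\varepsilon K_j+2K_j^*\rfloor+1$$
sibling pairs $(u,u')$ at depth $t_j=b+1+(j\bmod\ell)<L$. Every pair lies under its own node of depth $b$. The block lists one leaf from each $u$, and then two leaves from each $u'$, taken under different children of $u'$.

We check that there is room for these pairs. Within a sweep, put $\gamma=(K_j^*+\frac12)/\varepsilon\ge1$. From $K_{j+1}=K_j+3g_j$ we get
$$K_{j+1}+\gamma\le(1+6\varepsilon)(K_j+\gamma).$$
So one sweep multiplies $K_j+1$ by at most $(2/\varepsilon)e^{6\varepsilon\ell}\le2e^3\varepsilon^{-7}\le\varepsilon^{-13}$. Fewer than $\varepsilon^{-13J}\le V^b$ documents are used in total. Hence the pairs fit, and some node of depth $b$ remains unused.

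Complete the ranking as in Lemma A.4, with the remaining leaves of the first members as the tail, and define $c$ and $y$ as there. Let $a_j=y(d_{K_j+1})$ for $0\le j\le\ell J$, where $K_{\ell J}$ counts the documents in all the blocks. The unused node supplies at least two documents between the last block and the tail, so $a_{\ell J}\ge\kappa(p)/2$.

Let $p$ decode this ranking, and take $k=K_j+g_j$. The documents of the current sweep up to rank $k$ have distinct ancestors at depth $t_j$. So the beam at that depth has at most $\varepsilon k+K_j^*<g_j$ slots for nodes that contain none of the top $k$.

All $g_j$ second members in block $j$ are such nodes, and all are candidates. Hence some $u'$ is discarded while its sibling $u$ is kept, so $p(u)\ge p(u')$. The two have equal size, and the estimate in Lemma A.4 gives $a_j\ge2a_{j+1}$. Since $a_0\le1$,
$$\kappa(p)\le2^{1-\ell J}\le2N^{-1/(120\varepsilon)}.\qquad∎$$

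### A.8 Proof of Proposition 4.4

We rescale the max-heap scores of Zhu et al. (2018) and Zhuo et al. (2020). Put
$$\rho=\Big(1-\frac\delta{2N}\Big)^2,\qquad p(v)=V^{-|v|}\rho^{\,r(v)-1}.$$
The root has mass one. The children of any node $v$ have total mass at most $p(v)$, and the remainder goes to its sink. Since $\rho^N\ge1-\delta$, the documents receive total mass at least $1-\delta$.

Nodes of the same depth have distinct values of $r(v)$, and each has mass at least $1/(2N)$. The square roots of their masses therefore differ by at least $(2N)^{-1/2}\cdot\delta/(2N)$.

By Lemma A.1(a), every $\hat p$ with $\mathrm{KL}(p\|\hat p)<\delta^2/(16N^3)$ orders the valid prefixes of each depth strictly by $r(v)$. The ancestors of $d_1,\dots,d_k$ number at most $k$ and come first in that order, so a beam of width $k$ keeps them all. ∎
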